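# ENTROPY BOUNDS FROM DETAILED BALANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the entropy of a noise source can be certified from its output under one physical hypothesis, detailed balance. A source is a finite-valued function of a hidden time-homogeneous Markov chain, with no bound on the state space or the mixing time. We define a test that counts palindromes in a single run. For every stationary reversible chain, its value is a lower confidence bound on the surprisal of the run, even to an observer who knows the initial hidden state. For any other stationary chain, the same holds after subtracting the entropy production, and the coefficient of this correction is optimal on three or more symbols. The test awards the full entropy rate to every stationary ergodic source with a square-integrable transition density. A second test, also valid for all stationary reversible chains, loses only $O(\sqrt N)$ in $N$ steps on those that are finite, have positive transition probabilities, and can emit every symbol. On three or more symbols this order is optimal. Either test yields a seedless random bit generator that is secure for all stationary reversible chains.

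## 1. Dice with Hidden Mechanisms

Suppose a sealed box displays a number from 1 to 4 once per second. It may contain a die. It may instead contain a list, prepared in advance, on which our favorite entropy test scores well. No test of the output can certify entropy unless something is assumed about the box.

The usual assumption is that the box has little memory. We allow unlimited memory and assume instead that the mechanism is in thermal equilibrium, so that it obeys detailed balance. Such a box may still contain the list, but it steps backward through the list as often as forward. This suggests four questions.

**Question 1.1.** *Does detailed balance alone allow a test to certify entropy?*

**Question 1.2.** *How far from equilibrium must the box be to deceive the test?*

**Question 1.3.** *How much entropy do we forfeit by not opening the box?*

**Question 1.4.** *Can the output be turned into fair bits without any other randomness?*

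We answer them as follows.

1. Yes. A count of palindromes gives a bound that is valid for every equilibrium source at every sample size (Theorem 3.3). It attains the entropy rate for stationary ergodic sources with a square-integrable transition density (Theorem 3.6).
2. Each bit credited in error costs one bit of entropy production (Theorem 3.3). On three or more symbols there is a source that pays exactly this price (Section 4.2).
3. For a finite equilibrium source that has positive transition probabilities and can emit every symbol, the loss in $N$ steps is $O(\sqrt N)$ (Theorem 5.1). This order is necessary even for a fair die with at least three sides (Theorem 5.2).
4. Yes, at the same rates, with an error bound that is uniform over all equilibrium sources (Theorem 6.2).

In [1], Hagerty and Draper converted collision and compression statistics into rigorous entropy bounds for *iid* outputs. They also treated Markov chains whose state is visible, and they left open the robustness of entropy tests under wider dependence. Their estimators are now part of the standard [2]. Later estimates with proofs concern visible Markov chains [3, 4] or sources of finite memory [5].

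The seedless generators of von Neumann and Elias [6, 7] have been extended to finite memory of unknown order [8], and, with a weaker notion of fairness, to stationary sources [9]. Those guarantees are asymptotic for each source separately. The extractors of [10] have a uniform guarantee and allow hidden states, but they need a bound on the number of states and a promise of entropy. We need neither.

In physics, visible statistics have been used to bound the entropy production of a hidden network of any size [11, 12]. Gaspard [13] expressed entropy production as a difference of two entropy rates. Aghamohammadi and Crutchfield [14] bounded the heat cost of random number generators in a different model, in which the lower bound for pseudorandom generators is zero. We know of no earlier certificate of output entropy that rests on detailed balance alone.

Our hypothesis concerns the hidden chain, and it must be justified by the design of the device. It suits overdamped circuits and jump processes. We do not treat time-dependent driving, or variables such as momenta that change sign under time reversal. The adversary may know the initial state but does not watch the interior of the box during the run.

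## 2. Surprisal and Entropy Production

Fix an alphabet $A$ of $n\ge2$ symbols, an integer $N\ge 2$, and $\delta\in(0,1)$. Logarithms are natural unless a base is shown.

**Definition 2.1.** A **source** is a time-homogeneous Markov chain $S_0,S_1,\dots$ on a standard Borel space, with transition kernel $P$, together with outputs $X_t=f(S_t)\in A$ for a measurable map $f$. It is an **equilibrium** source if $(S_0,S_1)$ and $(S_1,S_0)$ have the same law.

Independent readout noise is covered by adjoining it to the state. An equilibrium source is stationary, but it need not be ergodic. We extend stationary sources to negative times, and write $\pi$ for the law of $S_0$ and $h$ for the Shannon entropy rate of the output.

Let $X=(X_0,\dots,X_N)$. The **surprisal** $I$ and the **conditional surprisal** $I_0$ are the values at $x=X$ of
$$-\log\mathbb P[X=x]\qquad\text{and}\qquad-\log\mathbb P[X=x\mid S_0].$$

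**Definition 2.2.** A test $L:A^{N+1}\to\mathbb R$ is **$\delta$-sound** if $\mathbb P[L(X)>I_0]\le\delta$ for every equilibrium source.

Soundness is a smooth min-entropy statement. Once an event of probability at most $\delta$ is discarded, no string $x$ has conditional probability above $e^{-L(x)}$. Guarantees of this form are used for Bell experiments in [15]. For an ergodic source we have $I/N\to h$ and $\mathbb E e^{I_0-I}\le1$, so $h$ is the most credit per output that a sound test can reliably give.

To measure departure from equilibrium, run a chain $S'$ with the same kernel $P$, starting from the law of $S_N$. Let $\mathbb P^\dagger$ be the law of $(S'_N,\dots,S'_0)$, regarded as a second law for the path $(S_0,\dots,S_N)$. The **entropy production** $\Sigma\in(-\infty,\infty]$ of the path is defined by letting $e^{-\Sigma}$ be the density, with respect to $\mathbb P$, of the absolutely continuous part of $\mathbb P^\dagger$. This is the standard notion [16]. It vanishes at equilibrium. For every function $F\ge0$ of the path,
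$$\mathbb E[Fe^{-\Sigma}]\le\mathbb E^\dagger[F],\tag{2.1}$$
with the convention $0\cdot\infty=0$.

The next two conditions determine how much credit a source earns. Soundness never requires them.

**Definition 2.3.** A stationary ergodic source is **regular** if the law of $(S_0,S_1)$ has a density $\rho$ with respect to $\pi\otimes\pi$ and $D=\int\rho^2\,d(\pi\otimes\pi)$ is finite. A stationary source is **positive** if it has finitely many states, all entries of $P$ are positive, and $f$ is onto.

## 3. The Mirror Statistic

For a window length $k$, read the output outward from time $t$ in both directions:
$$X_t^-=(X_{t-1},\dots,X_{t-k}),\qquad X_t^+=(X_{t+1},\dots,X_{t+k}).$$
Let $q(w|s)$ be the probability that the outputs following the state $s$ begin with the word $w$. At equilibrium, $X_t^-$ and $X_t^+$ are independent draws from $q(\cdot|S_t)$, given $S_t$. Hence
$$\mathbb P[X_t^-=X_t^+]=\mathbb E\sum_{w\in A^k}q(w|S_t)^2 .$$
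A palindrome is therefore a collision between two runs started from the same hidden state. This identity is a form of reflection positivity [17]. Our task is to use it on one trajectory, without mixing.

**Statistic 3.1 (Mirror).** *For $1\le k\le N/2$ and $w\in A^k$, let $m_w$ count the times $t\in[k,N-k]$ with $X_t^-=w$, and let $c_w$ count those with $X_t^-=X_t^+=w$. Put $b_k=\log(N^2n^k/\delta)$. The **mirror statistic** is*
$$M_k=\frac1k\sum_{w:\,m_w>0}m_w\log\frac{m_w}{2(c_w+kb_k)}.\tag{3.1}$$

**Test 3.2 (Mirror).** *Compute $\max_kM_k-\log(N^2/\delta)$ for the output string and for its reversal. Let $L$ be the smaller of the two values.*

The test runs in polynomial time and uses no information about the source.

**Theorem 3.3 (Soundness).** *For every source, the mirror test satisfies*
$$\mathbb P[L>I+\Sigma]\le\delta.\tag{3.2}$$
*For every stationary source, it satisfies*
$$\mathbb P[L>I_0+\Sigma]\le\delta.\tag{3.3}$$
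*In particular, the mirror test is $\delta$-sound.*

The proof uses one supermartingale in each direction of time, in the spirit of Lyons and Zheng [18]. Both involve
$$q_t=q(X_t^-|S_t),$$
the probability that the source will now retrace its last $k$ outputs. Times $t$ range over $[k,N-k]$. Note that there are at most $N^2/2$ pairs consisting of a length $k$ and a residue $r$ modulo $k$.

**Lemma 3.4 (Forward bound).** *For any source, with probability at least $1-\delta/2$, all $k$ and $w\in A^k$ satisfy*
$$\sum_{t:\,X_t^-=w}q_t\le2(c_w+kb_k).$$

*Proof.* Fix $k$, $w$ and $r$. Let $Y_t$ be the indicator of $X_t^-=X_t^+=w$. It is determined at time $t+k$, and its conditional mean given $S_0,\dots,S_t$ is $a_t=q_t\mathbf 1\{X_t^-=w\}$. The conditional mean of $e^{-Y_t}$ is $1-(1-e^{-1})a_t\le e^{-a_t/2}$. Therefore
$$\mathbb E\exp\sum_{t\equiv r}(a_t/2-Y_t)\le1 .$$
By Markov's inequality, the sum exceeds $b_k$ with probability at most $\delta/(N^2n^k)$. Take a union bound over $k,w,r$, and add the inequalities for the $k$ residues. □

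**Lemma 3.5 (Backward bound).** *Let $G(x|s)$ be a probability kernel from hidden states to $A^{N+1}$. Fix $k$ and $r$, and put $R=\sum_{t\equiv r}\log(1/q_t)$. For any source and any $u>0$,*
$$\mathbb P\big[R>-\log G(X|S_N)+\Sigma+u\big]\le e^{-u}.$$

*Proof.* Under $\mathbb P^\dagger$, the sequence $S_N,S_{N-1},\dots$ is a chain with kernel $P$. Thus $X_t^-$ has law $q(\cdot|S_t)$ given $S_t,\dots,S_N$. For a fixed string $x$, let
$$Z_t=\frac{\mathbf 1\{X_t^-=x_t^-\}}{q(x_t^-|S_t)},$$
with $Z_t=0$ when the denominator vanishes. Under $\mathbb P^\dagger$, each $Z_t$ has conditional mean at most 1 given $S_t,\dots,S_N$, and it is determined by $S_{t-k},\dots,S_N$. Conditioning successively gives
$$\mathbb E^\dagger\big[\mathbf 1\{X=x\}e^R\mid S_N\big]\le\mathbb E^\dagger\Big[\prod_{t\equiv r}Z_t\Bigm|S_N\Big]\le1.$$
Multiply by $G(x|S_N)$, sum over $x$, and apply (2.1). We obtain $\mathbb E[G(X|S_N)e^Re^{-\Sigma}]\le1$, and Markov's inequality finishes the proof. □

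*Proof of Theorem 3.3.* On the event of Lemma 3.4, Jensen's inequality gives, for every $k$,
$$\sum_t\log\frac1{q_t}\ \ge\ \sum_{w:\,m_w>0}m_w\log\frac{m_w}{\sum_{t:X_t^-=w}q_t}\ \ge\ kM_k .$$
So $R\ge M_k$ for some residue $r$. Apply Lemma 3.5 to all pairs $(k,r)$ with $u=\log(N^2/\delta)$. With probability at least $1-\delta$,
$$L\le-\log G(X|S_N)+\Sigma.\tag{3.4}$$
The choice $G(x|s)=\mathbb P[X=x]$ proves (3.2).

If the source is stationary, its time reversal is again a source. Reversing paths exchanges $\mathbb P$ and $\mathbb P^\dagger$. Hence the entropy production of the reversed source on the reversed path equals $\Sigma$. Its final state is $S_0$, and $L$ is unchanged by reversal. Apply (3.4) to the reversed source, taking $G$ to be the conditional law of its output given $S_0$. This proves (3.3). □

### 3.1. Full Credit

**Theorem 3.6 (Full credit).** *For fixed $\delta$ and every regular source, $\liminf_{N\to\infty}L/N\ge h$ almost surely.*

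*Proof.* For a stationary source and $w\in A^k$, write
$$p^\pm(w)=\mathbb P[X_0^\pm=w],\qquad q^\pm(w|s)=\mathbb P[X_0^\pm=w\mid S_0=s],\qquad c(w)=\mathbb P[X_0^-=X_0^+=w],$$
and set
$$\Pi_k=\sum_wp^-(w)\log\frac{p^-(w)}{c(w)}\in[0,\infty].$$
By the ergodic theorem, $M_k/N\to(\Pi_k-\log2)/k$ for each $k$. The reversed source is also regular, with the same entropy rate. It therefore suffices to prove
$$\Pi_k\ge kh-\log D.\tag{3.5}$$

Let $c^\pm(w)=\mathbb E\,q^\pm(w|S_0)^2$ and $g_w(s')=\mathbb P[X_0^+=w\mid S_1=s']$. By the Cauchy–Schwarz inequality,
$$q^+(w|s)^2=\Big(\int\rho(s,s')g_w(s')\,\pi(ds')\Big)^2\le p^+(w)\int\rho(s,s')^2g_w(s')\,\pi(ds').$$
Since $\sum_wg_w=1$, we get $\sum_wc^+(w)/p^+(w)\le D$, omitting words of probability zero. The same argument applies to $c^-$ and $p^-$.

We may assume that $\Pi_k$ is finite. Then $c^\pm(w)$ and $p^+(w)$ are positive whenever $p^-(w)$ is. For either sign, the log-sum inequality and Gibbs' inequality give
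$$\sum_wp^-\log\frac{p^-}{c^\pm}=\sum_wp^-\log\frac1{p^\pm}+\sum_wp^-\log\frac{p^-}{c^\pm/p^\pm}\ \ge\ H(X_0^-)-\log D.$$
The past and future are independent given $S_0$, so $c=\mathbb E[q^-q^+]\le\sqrt{c^-c^+}$. Averaging over the two signs and using $H(X_0^-)\ge kh$ proves (3.5). □

There is also a consequence that mentions no test. For a stationary source, let $\sigma$ be the relative entropy of the law of $(S_0,S_1)$ with respect to that of $(S_1,S_0)$. This is the mean entropy production per step.

**Corollary 3.7.** *Consider a sequence of stationary sources with rates $h_j$ and $\sigma_j$. Suppose their outputs converge in finite-dimensional distributions to the output of a regular source with entropy rate $h$. Then $\liminf_j(h_j+\sigma_j)\ge h$.*

*Proof.* For any stationary source, Jensen's inequality gives
$$\Pi_k\le\mathbb E\log\frac1{q^+(X_0^-|S_0)}=H(X_0^-\mid S_0)+\mathbb E\,\mathrm{KL}\big(q^-(\cdot|S_0)\,\big\|\,q^+(\cdot|S_0)\big).$$
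By the Markov property, the first term is at most $H(X_0^-\mid X_0,X_1,\dots)$, which is $k$ times the entropy rate. The second is at most $k\sigma$, by data processing and the chain rule. Now $\Pi_k$ is lower semicontinuous in the law of $(X_{-k},\dots,X_k)$. So (3.5) gives $\liminf_j(h_j+\sigma_j)\ge h-(\log D)/k$ for every $k$. □

## 4. Mirror Examples

### 4.1. Example: Dice, Finite Chains, and Thermal Noise

A weighted die has $D=1$, and $\Pi_1$ is already its Shannon entropy.

A stationary irreducible chain on $r$ states is regular. Indeed, $\pi_iP_{ij}\le\pi_j$ gives $D=\sum_{i,j}\pi_iP_{ij}^2/\pi_j\le r$. If the chain is obtained by sampling an irreducible jump process at equal intervals, all entries of $P$ are positive.

The sampled thermal voltage of an ideal resistor–capacitor circuit is a stationary Gaussian autoregression with correlation $a\in(0,1)$. It satisfies detailed balance and has $D=1/(1-a^2)$. The mirror test certifies the full entropy rate of any quantization of it, without knowing $a$ or the quantizer. The certificate stays sound if the circuit has unmodeled degrees of freedom, provided that the enlarged chain is an equilibrium source.

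### 4.2. Example: A Perfect Forgery

**Proposition 4.1.** *For $n\ge3$ there is a stationary source whose outputs are exactly iid uniform, and for which, almost surely,*
$$I_0+\Sigma=N\log n,\qquad \Sigma/N\to(1-2/n)\log(n-1).$$
*Consequently, no sequence of tests that gives the fair die its full entropy rate can satisfy (3.3) with $\Sigma$ replaced by $\alpha\Sigma$ for a constant $\alpha<1$.*

The source is the walk on a regular tree, conditioned on its limit point (see [19]). It reads from a stored list and occasionally writes to it.

*Proof.* A state is a sequence $(a_0,a_1,\dots)$ of symbols with $a_{i+2}\ne a_i$, and its output is $a_0$. With probability $(n-1)/n$, the chain deletes $a_0$. Otherwise it prepends a uniformly chosen symbol different from $a_1$. Under $\pi$, the first two symbols are independent and uniform, and each later one is uniform among the $n-1$ allowed values. Both moves preserve $\pi$.

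Let $\mu$ be the law of the pair (state, state after deletion) under $\pi$, and let $\mu^T$ be its transpose. They are mutually singular because $a_2\ne a_0$. The law of $(S_0,S_1)$ is $\frac{n-1}n\mu+\frac1n\mu^T$.

It follows that the reversed chain deletes with probability $1/n$ and prepends each allowed symbol with probability $1/n$. Its next output is uniform whatever its state, so the outputs are *iid* uniform. It also follows that a deletion adds $\log(n-1)$ to $\Sigma$ and that a prepending subtracts the same amount. The law of large numbers gives the limit of $\Sigma/N$.

Given $S_0$, the outputs determine the moves. A deletion adds $\log\frac n{n-1}$ to $I_0$, and a prepending adds $\log(n(n-1))$. Either way $I_0+\Sigma$ grows by $\log n$. Finally, $I_0+\alpha\Sigma=N\log n-(1-\alpha)\Sigma$ falls short of $N\log n$ by a linear amount. □

## 5. Comparing Tests with the Surprisal

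We now determine the order of the smallest gap that a sound test can leave. Put $\lambda=\log(2/\delta)$. The symbol $O_P(\sqrt N)$ denotes $\sqrt N$ times a quantity bounded in probability.

**Theorem 5.1 (Achievable loss).** *There are $\delta$-sound tests $L^*$, depending only on $n$, $N$ and $\delta$, with the following property. For every positive equilibrium source there is a constant $K$ such that, for all $N\ge K$ and all $\delta$,*
$$\mathbb P\big[L^*<I-K(\sqrt{N\lambda}+\lambda)\big]\le\delta.$$
*For such a source and fixed $\delta$, we also have $L^*\ge Nh-O_P(\sqrt N)$.*

**Theorem 5.2 (Necessary loss).** *For $n\ge3$ there is $c>0$ such that, for all large $N$, every $\frac14$-sound test $L$ applied to a fair $n$-sided die satisfies*
$$\mathbb P\big[L\le N\log n-c\sqrt N\big]\ge1/5 .$$

For comparison, the loss for visible sources of bounded memory has order $\log N$ [8]. We make no claim that $L^*$ is efficiently computable.

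### 5.1. The Mirror Matrix

**Statistic 5.3 (Mirror matrix).** *For a window length $\ell$ and $v,w\in A^\ell$, let $C_\ell(v,w)$ count the times $t\in[\ell,N-\ell]$ with $X_t^-=v$ and $X_t^+=w$.*

This visible matrix tracks the hidden Gram matrix
$$\widehat C_\ell(v,w)=\sum_{t=0}^Nq(v|S_t)\,q(w|S_t).$$

**Lemma 5.4 (Tracking).** *For any equilibrium source and $u>0$, with probability at least $1-4\ell n^{2\ell}e^{-u}$, every entry of $C_\ell-\widehat C_\ell$ has absolute value at most $2\ell(1+\sqrt{2Nu})$.*

*Proof.* Apart from at most $2\ell$ boundary terms, each bounded by 1, the $(v,w)$ entry is
$$\sum_t\mathbf 1\{X_t^-=v\}\big(\mathbf 1\{X_t^+=w\}-q(w|S_t)\big)+\sum_tq(w|S_t)\big(\mathbf 1\{X_t^-=v\}-q(v|S_t)\big).$$
Along each residue class modulo $\ell$, the first sum is a martingale. By detailed balance, the second is a martingale in reversed time. Each has at most $N$ increments, all in $[-1,1]$. By the Azuma–Hoeffding inequality, each exceeds $\sqrt{2Nu}$ in absolute value with probability at most $2e^{-u}$. Take a union bound. □

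### 5.2. One Quadratic Form Bounds the Likelihood Ratio

Fix a positive source with states $1,\dots,r$, which we call the **model**. Let $p_i(w)$ be the probability that the outputs following state $i$ begin with $w$. Put $p_\theta=\sum_i\theta_ip_i$ for $\theta\in\mathbb R^r$, and put $p=p_\pi$. Write $p_\theta^{(k)}$ for the vector of values of $p_\theta$ on $A^k$.

When $\theta$ is a probability vector, let $p_\theta(w|v)=p_\theta(vw)/p_\theta(v)$. For a vector $\nu$ indexed by the words of one length, define
$$\|\nu\|_\theta^2=\sum_w\frac{\nu(w)^2}{p_\theta(w)}.$$
For $\nu\in\mathbb R^{A^k}$, define $T_\theta\nu\in\mathbb R^{A^{2k}}$ by $(T_\theta\nu)(vw)=\nu(v)p_\theta(w|v)$. Appendix A constructs an integer $k$ and a single linear map $T:\mathbb R^{A^k}\to\mathbb R^{A^{2k}}$ such that
$$Tp_\theta^{(k)}=p_\theta^{(2k)},\qquad\|(T-T_\theta)\nu\|_\theta\le\tfrac14\|\nu\|_\theta\tag{5.1}$$
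for all probability vectors $\theta$ and all $\nu$.

The first relation says that the model's predictions satisfy a fixed linear identity. The next lemma shows that a source whose hidden states nearly satisfy this identity cannot be much more predictable than the model. The finite rank of hidden Markov laws goes back to [20], and the rigidity is analogous to that of flat moment matrices [21]. We write $\langle\Gamma,C\rangle=\sum_{v,w}\Gamma(v,w)C(v,w)$.

**Lemma 5.5 (Rigidity).** *For every model there are an integer $\ell$, a matrix $\Gamma$ indexed by $A^\ell$, and a constant $K$ such that every source satisfies, for all $N$ and $u>0$,*
$$\mathbb P\big[-\log p(X)>I_0+\langle\Gamma,\widehat C_\ell\rangle+K+2u\big]\le e^{-u}.\tag{5.2}$$
*Here $p$ refers to the model, while $\mathbb P$, $I_0$ and $\widehat C_\ell$ refer to the source. When the source is the model itself, $\langle\Gamma,\widehat C_\ell\rangle=0$.*

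*Proof.* Take $k$ and $T$ from (5.1). Let $\ell=2k$, and let $\beta>0$ be the least value of $p_i(z)$ over all $i$ and $z\in A^{2k}$. For a state $s$ of the source, let $q_1(s)$ and $q_2(s)$ be the laws of the next $k$ and $2k$ outputs. Since $q_1$ is a marginal of $q_2$, the defect
$$g(s)=q_2(s)-Tq_1(s)$$
equals $Bq_2(s)$ for a matrix $B$ that depends only on the model. With $|\cdot|$ the Euclidean norm, set
$$\varphi(s)=16|g(s)|^2/\beta,\qquad\Gamma=32B^TB/\beta.$$
Then $\langle\Gamma,\widehat C_\ell\rangle=2\sum_{t=0}^N\varphi(S_t)$, and $\|g\|_\theta^2\le\varphi/16$ for every probability vector $\theta$. For the model itself, $g=0$.

**Discounting.** Condition throughout on $S_0$. We discount paths that visit states with a large defect, by the weight
$$W_j=\prod_{i=0}^{j-1}\frac1{1+\varphi(S_{ik})}.$$
For $y\in A^{jk}$, define a measure on the states of the source by
$$\omega_y(ds)=\mathbb E\big[W_j;\ (X_1,\dots,X_{jk})=y,\ S_{jk}\in ds\big].$$
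Let $\theta=\theta(y)$ be the model's posterior law of its state after $y$, so that $p(yv)=p(y)p_\theta(v)$. Put
$$\nu_y=\int q_1\,d\omega_y,\qquad a(y)=\|\nu_y\|_\theta^2,\qquad d(y)=\big\|\nu_y-|\omega_y|\,p_\theta^{(k)}\big\|_\theta^2,$$
where $|\omega_y|$ is the total mass. Thus $d(y)$ is the squared distance from $\nu_y$ to the line through $p_\theta^{(k)}$, and $a(y)=|\omega_y|^2+d(y)$. We claim that
$$\sum_{v\in A^k}\frac{a(yv)+d(yv)}{p_\theta(v)}\le a(y)+d(y).\tag{5.3}$$

**One step.** Fix $y$, and use the norm and inner product of $\theta(y)$. Let
$$\widetilde\omega=\frac{\omega_y}{1+\varphi},\qquad\widetilde\nu=\int q_1\,d\widetilde\omega,\qquad\widetilde\nu_2=\int q_2\,d\widetilde\omega,\qquad\zeta=\nu_y-\widetilde\nu.$$
The nonnegative vectors $\widetilde\nu$ and $\zeta$ have masses $m=|\widetilde\omega|$ and $z=\int\varphi\,d\widetilde\omega$. Put
$$\Delta=a(y)-\|\widetilde\nu\|^2=2\langle\widetilde\nu,\zeta\rangle+\|\zeta\|^2,\qquad\widetilde d=\|\widetilde\nu-mp_\theta^{(k)}\|^2 .$$
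We have $\|\zeta\|^2\le\Delta$ and $\langle p_\theta^{(k)},\zeta\rangle=z$. The triangle inequality for the distance to a line, and the expansion of a square, give respectively
$$\widetilde d\le2d(y)+2\Delta,\qquad\Delta+\widetilde d=2mz+\|\widetilde\nu-mp_\theta^{(k)}+\zeta\|^2\ge2mz.\tag{5.4}$$

By the Markov property, $\nu_{yv}(w)=\widetilde\nu_2(vw)$ and $|\omega_{yv}|=\widetilde\nu(v)$. Also $p_{\theta(yv)}(w)=p_\theta(w|v)$. Hence
$$d':=\sum_v\frac{d(yv)}{p_\theta(v)}=\|\widetilde\nu_2-T_\theta\widetilde\nu\|^2,\qquad\sum_v\frac{a(yv)}{p_\theta(v)}=\|\widetilde\nu\|^2+d'.$$
Since $T-T_\theta$ annihilates $p_\theta^{(k)}$,
$$\widetilde\nu_2-T_\theta\widetilde\nu=(T-T_\theta)(\widetilde\nu-mp_\theta^{(k)})+\int g\,d\widetilde\omega .$$
The first term has squared norm at most $\widetilde d/16$, by (5.1). The second has squared norm at most $mz/16$, by the Cauchy–Schwarz inequality. Using (5.4),
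$$d'\le\frac{\widetilde d}8+\frac{mz}8\le\frac{3\widetilde d+\Delta}{16}\le\frac{6d(y)+7\Delta}{16}\le\frac{d(y)+\Delta}2 .$$
The left side of (5.3) equals $a(y)-\Delta+2d'$, so the claim follows.

**Conclusion.** For the empty word, $a+d\le2/\beta$. Let $J=\lfloor N/k\rfloor$. Iterating (5.3) gives
$$\sum_{y\in A^{Jk}}\frac{|\omega_y|^2}{p(y)}\le\frac2\beta .$$
Let $Y=(X_1,\dots,X_{Jk})$, and let $Q$ be its law given $S_0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[W_J\sqrt{Q(Y)/p(Y)}\Big]=\sum_y|\omega_y|\sqrt{Q(y)/p(y)}\le\sqrt{2/\beta}.$$
We have $2\log(1/W_J)\le\langle\Gamma,\widehat C_\ell\rangle$. So, with probability at least $1-e^{-u}$,
$$-\log p(Y)\le-\log Q(Y)+\langle\Gamma,\widehat C_\ell\rangle+\log(2/\beta)+2u .$$
Now $-\log Q(Y)\le I_0$. Also $p(X)\ge\gamma\beta(\min_i\pi_i)\,p(Y)$, where $\pi$ is the model's stationary law and $\gamma$ is the constant in (A.1). This proves (5.2). □

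### 5.3. Combining the Models

For an integer $R\ge1$, let $\mathcal M_R$ be the set of tuples $(P,f,\ell,\Gamma)$ with these properties:

1. $(P,f)$ is a model with at most $R$ states and all entries of $P$ at least $1/R$.
2. We have $\ell\le R$ and $\|\Gamma\|_1:=\sum_{v,w}|\Gamma(v,w)|\le R$.
3. Inequality (5.2) holds with $K=R$ for every source, $N$ and $u$.

Choose a finite subset $\mathcal N_R\subset\mathcal M_R$ that approximates every member as follows: the state count, $f$ and $\ell$ agree, the entries of $P$ agree to within $1/N$, and the matrices $\Gamma$ agree to within $1/N$ in $\|\cdot\|_1$. The parameters are bounded, so we may take $|\mathcal N_R|\le N^{c_R}$, where $c_R$ depends only on $R$ and $n$.

**Test 5.6 (Mirror matrix).** *Let $L^*(x)$ be the largest of $0$ and the numbers*
$$-\log p(x)-\langle\Gamma,C_\ell(x)\rangle-K_R(\sqrt{N\lambda}+\lambda),$$
*taken over all $R\le N$ and all tuples in $\mathcal N_R$. The constants $K_R$ are chosen in the next proof.*

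*Proof of Theorem 5.1.* Consider any equilibrium source. For each $R$, apply Lemma 5.4 to all $\ell\le R$, and apply (5.2) to all tuples in $\mathcal N_R$, with respectively
$$u_1=\log(4R^2n^{2R}2^{R+1}/\delta),\qquad u_2=\log(N^{c_R}2^{R+1}/\delta).$$
Outside an event of probability at most $\delta2^{-R}$, every tuple in $\mathcal N_R$ satisfies
$$-\log p(X)-\langle\Gamma,C_\ell\rangle-I_0\le2R^2(1+\sqrt{2Nu_1})+R+2u_2 .$$
Since $\lambda\ge\log2$ and $\log N\le\sqrt N$, the right side is at most $K_R(\sqrt{N\lambda}+\lambda)$ for some $K_R$ that depends only on $R$ and $n$. Summing over $R$ proves soundness.

Now let the source be a positive equilibrium source. Lemma 5.5, with this source as the model, gives a tuple $(P,f,\ell,\Gamma)$ in some $\mathcal M_R$. For $N\ge R$, let $(P',f,\ell,\Gamma')$ be its approximation in $\mathcal N_R$.

We have $P'_{ij}\le(1+R/N)P_{ij}$ and $\pi_i\ge1/R$, so $p'(x)\le Re^Rp(x)$ for all $x$. The entries of $C_\ell$ are at most $N$, and $\langle\Gamma,\widehat C_\ell\rangle=0$, so
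$$\langle\Gamma',C_\ell\rangle\le1+\langle\Gamma,C_\ell-\widehat C_\ell\rangle .$$
By Lemma 5.4, with probability at least $1-4Rn^{2R}e^{-u}$,
$$L^*\ge I-(R+\log R+1)-2R^2(1+\sqrt{2Nu})-K_R(\sqrt{N\lambda}+\lambda).$$
Taking $u=u_1$ proves the first bound. As $u$ is arbitrary, Lemma A.2 gives the second. □

### 5.4. A Source That Hides a Square Root

*Proof of Theorem 5.2.* Label the vertices of the $n$-regular tree by $A$ so that the neighbors of each vertex carry all $n$ labels. Up to isomorphism, the labeling is determined by the label of the root $v_0$, which we choose uniformly. Give each edge $e$ the weight $c_e=1+\eta\xi_e$, where $\xi_e=\pm1$ and $\eta^2=a/\sqrt N$ for a small constant $a$. Let $c(v)$ be the total weight at $v$. The signs have density $c(v_0)/n$ with respect to independent fair signs.

A walker $v_0,v_1,\dots$ leaves $v$ along $e$ with probability $c_e/c(v)$, and outputs the labels of the vertices that it visits. The hidden state is the labeled, weighted tree seen from the walker. For the first edge $e$ crossed, the labels at its two ends are independent and uniform, and the signs have density $c_e$. This description is symmetric in the two ends, so the source is in equilibrium. Implied constants below depend only on $n$.

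**The surprisal is low.** The outputs determine the path of the walker. If $e_t$ is the $t$-th edge crossed, then
$$N\log n-I_0=\sum_{t=1}^N\log\frac{n\,c_{e_t}}{c(v_{t-1})}.$$
Each term is $O(\eta)$. Its conditional mean given the hidden past is the relative entropy of the step with respect to a uniform step. This is nonnegative. By Pinsker's inequality it is at least $c_1\eta^2$, with $c_1>0$, unless all signs at $v_{t-1}$ agree.

By stationarity, they all agree with probability $2^{1-n}\le1/4$. So, with probability at least $1/2$, they disagree for at least half of the steps. The martingale part of the sum has variance $O(N\eta^2)=o(N)$. Thus
$$\mathbb P\big[I_0\le N\log n-c_1a\sqrt N/4\big]\ge\tfrac12-o(1).\tag{5.5}$$

**The output looks fair.** Given $X_0,\dots,X_t$, the signs have density proportional to $c(v_0)\prod_{s=1}^tc_{e_s}/c(v_{s-1})$. Let $V_t\ge1$ count the times $s\le t$ with $\operatorname{dist}(v_s,v_t)\le1$. Flipping the sign of an edge $e$ at $v_t$ changes this density by a factor $e^{O(\eta V_t)}$. Hence
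$$\mathbb E[\xi_e\mid X_0,\dots,X_t]=O(\eta V_t).$$
We also have $nc_e/c(v_t)=1+\eta(\xi_e-\bar\xi)+O(\eta^2)$, where $\bar\xi$ is the average sign at $v_t$. Each value of $X_{t+1}$ therefore has conditional probability $(1+O(\eta^2V_t))/n$. Bounding relative entropy by the $\chi^2$ divergence, the conditional law of $X_{t+1}$ has relative entropy $O(\eta^4V_t^2)$ with respect to the uniform law.

For $\eta\le1/11$, each step moves toward any given vertex with probability at most $2/5$, whatever the weights. Thus $\mathbb P[\operatorname{dist}(v_s,v_t)\le1]$ decays exponentially in $t-s$, and Minkowski's inequality gives $\mathbb EV_t^2=O(1)$. By the chain rule, the law of $X$ has relative entropy $O(N\eta^4)=O(a^2)$ with respect to the uniform law. Choose $a$ so that the total variation distance is at most $1/50$.

Put $c=c_1a/4$. By soundness and (5.5), the event $L\le N\log n-c\sqrt N$ has probability at least $1/4-o(1)$ for this source. For the fair die, its probability is at least $1/4-1/50-o(1)$, which exceeds $1/5$ for large $N$. □

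## 6. From Measurements to Random Bits

An entropy bound is normally turned into fair bits with the help of an independent seed. At equilibrium, the source can supply the seed itself.

**Definition 6.1.** A deterministic map from output strings to binary strings of variable length is **$\varepsilon$-secure** if, for every equilibrium source, its output $F$ has the following property. The law of $(S_0,F)$ is within total variation distance $\varepsilon$ of the law of $(S_0,U)$, where $U$ has the same length as $F$ and consists of fresh fair bits.

**Theorem 6.2 (Generation).** *Fix $n$ and $\varepsilon\in(0,1)$. For all large $N$ there is an $\varepsilon$-secure map that reads $N+(\log N)^{O(1)}$ outputs. The maps can be chosen to have either of the following properties.*

1. *They run in polynomial time. On every regular equilibrium source they emit at least $(h/\log2-o(1))N$ bits, with probability tending to 1.*
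2. *On every positive equilibrium source they emit at least $Nh/\log2-O_P(\sqrt N)$ bits.*

The seed comes from von Neumann's comparison [6], applied to outputs two steps apart. Identify $A$ with $\{1,\dots,n\}$. The following Dirichlet form estimate, of the kind used in [22], shows that the comparison becomes unbiased at a universal rate, however slowly the source mixes.

**Lemma 6.3 (Comparison).** *For an equilibrium source and $j\ge0$, the variable $B=\operatorname{sign}(X_{j+2}-X_j)\in\{-1,0,1\}$ satisfies*
$$\big\|\mathbb E[B\mid S_0]\big\|_2\le(j+1)^{-1/2}.$$

*Proof.* The operator $P$ is a self-adjoint contraction on $L^2(\pi)$. Take $\phi$ with $\|\phi\|_2=1$, and put $\psi=P^j\phi$. By reversibility and the Markov property, $\mathbb E[\phi(S_0)B]=\mathbb E[\psi(S_j)B]$. Exchanging $S_j$ and $S_{j+2}$ preserves their joint law and negates $B$. Hence
$$\mathbb E[\psi(S_j)B]=\tfrac12\mathbb E\big[(\psi(S_j)-\psi(S_{j+2}))B\big]\le\tfrac12\sqrt{2\langle\psi,\psi-P^2\psi\rangle}.$$
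By the spectral theorem, the inner product is at most $\max_{|x|\le1}x^{2j}(1-x^2)\le1/(j+1)$. □

We also use a theorem of Raz, Reingold and Vadhan [23]. For any fixed error and all $m\le a$, there is a polynomial-time map $\mathrm{Ext}_m:\{0,1\}^a\times\{0,1\}^d\to\{0,1\}^m$ with $d=O(\log^3a)$. Its output is uniform up to that error whenever the first argument has at least $m$ bits of min-entropy and the second is independent and uniform.

*Proof of Theorem 6.2.* Let $L$ be Test 3.2 for part 1 and Test 5.6 for part 2, with $\delta=\varepsilon/8$. Encode $X$ in binary. Use extractors with error $\varepsilon/8$ and a common seed length $d=\Theta(\log^3N)$. Put $b=d^2$ and $J=\lceil8/\varepsilon\rceil$, and let $g\ge3$ be the least odd integer with $b/\sqrt{g-1}\le\varepsilon/8$. For integers $i$, define
$$B_i=\operatorname{sign}(X_{N+ig}-X_{N+ig-2}).$$
Let $E_j$ be the event that at least $d$ of $B_{jb+1},\dots,B_{jb+b}$ are nonzero. For large $N$, the events $E_{-J},\dots,E_{-1}$ are determined by $X$.

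**The map.** If one of $E_{-J},\dots,E_{-1}$ fails, put $m=0$. Otherwise let
$$m=\max\Big\{0,\Big\lfloor\frac{\min\{L,N\log n\}}{\log2}-2\log_2N\Big\rfloor\Big\}.$$
If $E_0$ holds, output $F=\mathrm{Ext}_m(X,Z)$, where $Z$ lists the first $d$ nonzero values among $B_1,\dots,B_b$. If $E_0$ fails, output the empty string.

**The seed is available.** Consider the event $E_{-J}\cap\dots\cap E_{-1}\cap E_0^c$. Its translates by $0,1,\dots,J$ in the index are pairwise disjoint, and by stationarity they are equally likely. Hence
$$\mathbb P[m>0\text{ and }E_0\text{ fails}]\le\frac1{J+1}\le\frac\varepsilon8 .$$

**The seed is fair.** For $i=1,\dots,b$ in turn, condition on the hidden path up to time $N+(i-1)g$ and on the auxiliary randomness used so far. Using fresh auxiliary randomness, negate the more likely nonzero value of $B_i$ just often enough to make the two signs conditionally equally likely. Call the result $B'_i$. By the Markov property and Lemma 6.3, $\mathbb P[B_i'\ne B_i]\le(g-1)^{-1/2}$. For $i>b$, let the $B_i'$ be fresh fair signs.

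Each successive nonzero $B'_i$ is fair given $S_0,\dots,S_N$ and the earlier nonzero values, as one sees by summing over its position. So the first $d$ nonzero values form a uniform seed $Z'$ that is independent of $(S_0,X)$. The ideal output $F'=\mathrm{Ext}_m(X,Z')$ satisfies $\mathbb P[F\ne F']\le\varepsilon/4$.

**The ideal output is secure.** Fix $S_0$. Discard the strings $x$ with $\mathbb P[X=x\mid S_0]>e^{-L(x)}$. By soundness, their mass is at most $\varepsilon/8$ on average over $S_0$. Group the other strings by the value of $m$, and discard groups of mass at most $N^{-2}$, at a cost of $O(1/N)$. Conditioned on a remaining group with $m>0$, every string $x$ has probability at most $N^2e^{-L(x)}\le2^{-m}$, so the extractor applies.

Thus $F'$ satisfies Definition 6.1 with error $\varepsilon/4+O(1/N)$. Passing from $F'$ to $F$ changes each of the two laws in that definition by at most $\varepsilon/4$. The total error is at most $\varepsilon$ once $N$ is large in terms of $n$ and $\varepsilon$ alone.

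**The output is long.** By Theorems 3.6 and 5.1, it remains to show that $\mathbb P[E_0]\to1$ for an ergodic equilibrium source with $h>0$. For such a source, $\alpha=\mathbb P[X_0\ne X_2]$ is positive. Let $\psi(s)=\mathbb P[X_0\ne X_2\mid S_0=s]-\alpha$, and let $\mu$ be its spectral measure for $P$. By reversibility,
$$\operatorname{Cov}(|B_0|,|B_i|)=\int x^{ig-2}\,\mu(dx)\qquad(i\ge1).$$
Ergodicity excludes an atom at $1$. Since $g$ is odd, an atom at $-1$ contributes a fixed multiple of $(-1)^i$. The rest is at most $\int_{(-1,1)}|x|^i\,\mu(dx)$ in absolute value, which tends to zero as $i\to\infty$ and does not depend on $g$. So the average of $|B_1|,\dots,|B_b|$ converges to $\alpha$ in mean square. Since $d/b\to0$, we have $\mathbb P[E_0]\to1$. □

## A. Positive Sources

We use the notation of Section 5.2 and begin with the standard forgetting estimate. Let $\gamma$ be the ratio of the smallest entry of $P$ to the largest. Conditioning on the first transition gives
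$$p_i(w)\ge\gamma\,p_j(w)>0\tag{A.1}$$
for all states $i,j$ and all words $w$. Moreover, for probability vectors $\theta,\theta'$, any $v\in A^k$ and any word $w$,
$$|p_\theta(w|v)-p_{\theta'}(w|v)|\le\varepsilon_k\min_jp_j(w),\qquad\varepsilon_k=(1-\gamma)^k/\gamma.\tag{A.2}$$

To see (A.2), let $\beta_t(j)=\mathbb P[(X_t,\dots,X_k)=(v_t,\dots,v_k)\mid S_t=j]$. Conditioned on the outputs $v$, the hidden chain has transition probabilities
$$\frac{P_{ij}\beta_t(j)}{\sum_lP_{il}\beta_t(l)}\ \ge\ \gamma\,\frac{\beta_t(j)}{\sum_l\beta_t(l)},$$
whatever its initial law. Each step therefore contracts total variation distance by the factor $1-\gamma$. The quantity $p_\theta(w|v)$ is the average of $p_j(w)$ under the conditional law of $S_k$. So the difference in (A.2) is at most $(1-\gamma)^k\max_jp_j(w)$, and (A.1) gives the stated bound.

**Lemma A.1.** *For every positive source there are $k$ and $T$ satisfying (5.1).*

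*Proof.* The subspaces $\{\theta\in\mathbb R^r:p_\theta^{(j)}=0\}$ decrease with $j$. Hence they equal a fixed subspace $V$ for all $j$ from some $k_0$ on. Choose a linear map $\Lambda:\mathbb R^{A^{k_0}}\to\mathbb R^r$ with $\Lambda p_\theta^{(k_0)}-\theta\in V$ for all $\theta$. For $k\ge k_0$, apply $\Lambda$ to $\nu\in\mathbb R^{A^k}$ through its marginal on the first $k_0$ symbols. Then $\|\Lambda\nu\|_1\le K_0\|\nu\|_1$, with $K_0$ independent of $k$. For $v,w\in A^k$, define
$$(T\nu)(vw)=\nu(v)p(w|v)+\sum_i(\Lambda\nu)_i\,p_i(v)\big[p_i(w|v)-p(w|v)\big].$$
When $\nu=p_\theta^{(k)}$, we may replace $\Lambda\nu$ by $\theta$ in this formula. This gives $T\nu=p_\theta^{(2k)}$.

For a probability vector $\theta$ and any $\nu$, (A.1) and (A.2) give
$$|(T-T_\theta)\nu\,(vw)|\le\varepsilon_k|\nu(v)|\,p_\theta(w|v)+\frac{\varepsilon_kK_0}\gamma\|\nu\|_1\,p_\theta(vw).$$
Since $\|\nu\|_1\le\|\nu\|_\theta$, it follows that $\|(T-T_\theta)\nu\|_\theta\le\varepsilon_k(1+K_0/\gamma)\|\nu\|_\theta$. Take $k$ large. □

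**Lemma A.2.** *For every positive source, $I\ge Nh-O_P(\sqrt N)$.*

*Proof.* Write $I=\sum_{t=0}^N-\log p(X_t|X_0\cdots X_{t-1})$. The terms are uniformly bounded. By (A.2), each is within $\varepsilon_j$ of a function of $X_{t-j},\dots,X_t$, for $j\le t$. The chain mixes exponentially, so taking $j$ to be half the distance between two terms shows that their covariance decays exponentially in that distance. Thus $\operatorname{Var}I=O(N)$. Since $\mathbb EI\ge Nh$, Chebyshev's inequality completes the proof. □
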